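\documentclass{llncs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{mathtools}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Analysis of Accelerated Randomized Coordinate Descent for Stochastic Optimization and Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bhandari and Singh proved two convergence rates and two regret bounds for their accelerated randomized coordinate descent algorithms. We derive all four from one elementary inequality about a gradient step followed by averaging. The algorithms and their parameters are unchanged, and the constants are the same or smaller. The proof also shows that the regret bounds do not require smooth losses.
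\end{abstract}

\section{Introduction}
A learning problem with many samples and many features makes even one full gradient expensive. There are two familiar economies.
\begin{enumerate}
\item Coordinate descent computes only one of the $n$ partial derivatives~\cite{Nes}.
\item Stochastic and online gradient methods look at only one sample~\cite{NJLS,Zin}.
\end{enumerate}
Bhandari and Singh~\cite{BS} combined both with acceleration. Their main result consists of four bounds, two for a stochastic algorithm, SARCD, and two for an online algorithm, OARCD. Each algorithm is analysed there by its own chain of estimates.

We replace both chains by one lemma. The algorithms maintain an output $y_t$ and an auxiliary point $z_t$, which moves by a gradient step followed by averaging. The lemma describes such a move, and for SARCD one application suffices. For OARCD we observe that the gap $y_t-z_t$ moves in the same way, so a second application bounds the regret.

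\subsection{Related Work}
SARCD and OARCD derive from the SAGE algorithms of Hu, Kwok and Pan~\cite{HKP}. Dang and Lan~\cite{DL} and Wang and Banerjee~\cite{WB} studied counterparts without acceleration. We know of no earlier proof of the four bounds other than the one in~\cite{BS}.

Our lemma is a variant of the squared distance estimate of Zinkevich~\cite{Zin} and of Hazan, Agarwal and Kale~\cite{HAK}. Nesterov~\cite{Nes} handled an averaging step by convexity of the squared norm. Our way of combining this with the descent inequality in Section~\ref{sec:S} is the linear coupling of Allen-Zhu and Orecchia~\cite{AO}. Related analyses for noisy gradients or random directions were given by Dvurechensky et al.~\cite{DGG}, Vaswani et al.~\cite{VBS}, Gupta et al.~\cite{GSW} and Omiya et al.~\cite{OPT}. They concern other parameter schedules and a fixed objective.

Ghadimi et al.~\cite{GFJ} and Yang et al.~\cite{YLL} split a momentum iterate into a plain gradient sequence and a remainder. In the convex case the remainder is handled by telescoping values of the objective, which is not possible when the loss changes in every round. We treat the remainder as a second learner that competes with the origin. Cutkosky~\cite{Cut} used that device to analyse sums of online learners. The two squared distances we track, and the elementary identities for the parameter schedules, already appear in~\cite{BS}.

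\subsection{Our Contribution}
Theorems~\ref{th:1}--\ref{th:4} below carry the same numbers as in~\cite{BS}. They give the rates $O(n/\sqrt T)$ and $O(n/T)$ for SARCD, each with an additional $O(n^2/T^2)$ term, and the regret bounds $O(\sqrt{nT})$ and $O(n\log T)$ for OARCD. Our contribution is the proof, which is simpler in the following ways.
\begin{enumerate}
\item Lemma~\ref{lem:avg}, whose proof takes two lines, serves both algorithms. The two gradient mapping lemmas of~\cite{BS} and the two variational descriptions of $z_t$ are not needed.
\item Sampling noise enters only through the second moment of the stochastic gradient. No inner product between the noise and a new iterate ever has to be estimated.
\item The online proof never evaluates a loss at the next iterate. This removes the descent inequality, and with it the smoothness assumption.
\item Each algorithm needs one summation over time, which covers convex and strongly convex losses together. The theorems follow by substituting the parameters.
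\end{enumerate}

\section{The Learning Problems}
A parameter vector $y\in\R^n$ suffers the loss $l(y,\xi)$ on a sample $\xi$. Norms are Euclidean. For $\mu\ge0$, a differentiable $f$ is $\mu$-strongly convex if
\[
f(u)\ge f(x)+\ip{\nabla f(x)}{u-x}+\frac\mu2\norm{u-x}^2\quad\text{for all }u,x.
\]
Let $Q_t$ be the projection onto a uniformly random coordinate, drawn independently of the samples and of the past. If $Q$ is such a projection and $g$ is independent of it, then
\begin{equation}\label{eq:Q}
\E[Qg]=\frac1n\E g,\qquad \E\norm{Qg}^2=\frac1n\E\norm g^2 .
\end{equation}

\subsection{Stochastic Optimization}\label{sec:stoch}
The goal is to minimize $f(y)=\E_\xi\, l(y,\xi)$ from independent samples $\xi_0,\xi_1,\dots$ Write $g(y,\xi)=\nabla_y l(y,\xi)$. The assumptions are as follows.
\begin{enumerate}
\item $f$ is $\mu$-strongly convex, with $\mu\ge0$, and has a minimizer $x^*$.
\item $\nabla f$ is $L$-Lipschitz. Integration along a segment gives the descent inequality $f(x+v)\le f(x)+\ip{\nabla f(x)}{v}+\frac L2\norm v^2$.
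\item At each query point $x$, $\E_\xi\, g(x,\xi)=\nabla f(x)$ and $\E_\xi\norm{g(x,\xi)-\nabla f(x)}^2\le\sigma^2$.
\end{enumerate}
The variance bound follows from the almost sure bound imposed in~\cite{BS}. By induction all iterates are square integrable, so the expectations below are finite.

\subsection{Online Learning}\label{sec:online}
Fix a sequence of $\mu$-strongly convex losses $f_t=l(\cdot,\xi_t)$, with $\mu\ge0$. The learner commits to $y_t$ before it sees $f_t$. For $T\ge1$ and a minimizer $x^*$ of $\sum_{t=1}^Tf_t$, its expected regret is
\[
\Reg(T)=\sum_{t=1}^T\bigl(\E f_t(y_t)-f_t(x^*)\bigr).
\]
We assume that $\norm{\nabla f_t}\le R$ at the played point $y_t$ and at the query point $x_{t+1}$. In this setting $L>0$ is only a tuning constant, whereas in~\cite{BS} it is also a Lipschitz constant of every $\nabla f_t$.

\section{Stochastic Accelerated Randomized Coordinate Descent}\label{sec:S}
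The algorithms of~\cite{BS} contain two constants $a(n)$ and $b(n)$. We write $a=a(n)>0$. For SARCD the value used there is $b(n)=1/n$, which gives Algorithm~\ref{alg:S}.

\begin{algorithm}
\caption{SARCD~\cite{BS}}\label{alg:S}
\begin{algorithmic}
\State $y_{-1}=z_{-1}=0$
\For{$t=0,\dots,T$}
\State $x_t=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1}$
\State $y_t=x_t-(a/L_t)\,Q_t\,g(x_t,\xi_t)$
\State $z_t=z_{t-1}-\bigl[nL_t(x_t-y_t)+a\mu(z_{t-1}-x_t)\bigr]/(n^2\alpha_tL_t+a\mu)$
\EndFor
\end{algorithmic}
\end{algorithm}

An iteration takes $(y,z)$ to $(y^+,z^+)$, where
\begin{equation}\label{eq:step}
x=(1-\alpha)y+\alpha z,\qquad y^+=x-hQg,\qquad(\gamma+\mu)z^+=\gamma z-nQg+\mu x .
\end{equation}
Here $\alpha=\alpha_t$, $h=a/L_t$ and $\gamma=n^2\alpha/h$. OARCD will have the same form with a different $\gamma$. Whenever time indices are dropped, expectations are conditional on the past, so $x,y,z$ are fixed. We begin with the inequality on which everything rests.

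\begin{lemma}\label{lem:avg}
Let $p>0$, $q\ge0$ and $r\ge p+q$. Suppose that $rw^+=pw-s+qv$, where $w$ is fixed and $s,v$ are square integrable random vectors. Then
\[
\ip{\E s}{w}\le\frac p2\norm w^2-\frac r2\E\norm{w^+}^2+\frac q2\E\norm v^2+\frac1{2p}\E\norm s^2 .
\]
\end{lemma}
\begin{proof}
The point $w^+$ is a convex combination of $w-s/p$, $v$ and $0$, the first two weights being $p/r$ and $q/r$. Hence $r\norm{w^+}^2\le p\norm{w-s/p}^2+q\norm v^2$. Expand the square and take expectations. \qed
\end{proof}

Let $\varphi(\cdot)=f(x)+\ip{\nabla f(x)}{\cdot-x}$ be the tangent to $f$ at $x$.

\begin{corollary}\label{cor:z}
Consider~\eqref{eq:step} with any $\gamma>0$. If $f$ is $\mu$-strongly convex and $\E g=\nabla f(x)$, then for every fixed $u$,
\[
\varphi(z)-f(u)\le\frac\gamma2\norm{z-u}^2-\frac{\gamma+\mu}2\E\norm{z^+-u}^2+\frac n{2\gamma}\E\norm g^2 .
\]
\end{corollary}
\begin{proof}
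By strong convexity the left side is at most $\ip{\nabla f(x)}{z-u}-\frac\mu2\norm{x-u}^2$. Apply Lemma~\ref{lem:avg} with $w=z-u$, $v=x-u$, $s=nQg$ and $(p,q,r)=(\gamma,\mu,\gamma+\mu)$, and use~\eqref{eq:Q}. \qed
\end{proof}

For the rest of this section the assumptions of Section~\ref{sec:stoch} are in force. Put $F_t=\E f(y_t)-f(x^*)$, $d_t=\E\norm{z_t-x^*}^2$ and $c_t=n^2L_t/a$.

\begin{proposition}\label{prop:S}
Let $L_t>aL$ and $\alpha_t\in(0,1]$ for $t\ge0$. Suppose that $\alpha_0=1$ and $(1-\alpha_t)/\alpha_t^2\le1/\alpha_{t-1}^2$ for $t\ge1$. Then
\begin{equation}\label{eq:S}
\frac{2F_T}{\alpha_T^2}\le c_0d_{-1}+\sum_{t=0}^{T-1}\Bigl(c_{t+1}-c_t-\frac\mu{\alpha_t}\Bigr)d_t+\frac{\sigma^2}n\sum_{t=0}^T\frac1{\alpha_t^2(L_t/a-L)} .
\end{equation}
\end{proposition}
\begin{proof}
Since $\varphi$ is affine and lies below $f$, we have $f(x)=\varphi(x)\le(1-\alpha)f(y)+\alpha\varphi(z)$. The descent inequality and~\eqref{eq:Q} therefore give
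\[
\E f(y^+)\le(1-\alpha)f(y)+\alpha\varphi(z)-\frac hn\norm{\nabla f(x)}^2+\frac{Lh^2}{2n}\E\norm g^2 .
\]
Bound $\varphi(z)$ by Corollary~\ref{cor:z} with $u=x^*$. As $\alpha n/\gamma=h/n$, the gradient terms add up to
\[
\frac h{2n}\Bigl((1+Lh)\E\norm g^2-2\norm{\nabla f(x)}^2\Bigr)\le\frac{h(1+Lh)\sigma^2}{2n}\le\frac{\sigma^2}{2n(1/h-L)},
\]
because $\E\norm g^2\le\norm{\nabla f(x)}^2+\sigma^2$ and $Lh<1$. Take full expectations and multiply by $2/\alpha_t^2$. Since $\gamma=\alpha_tc_t$, we obtain
\[
\frac{2F_t}{\alpha_t^2}\le\frac{2(1-\alpha_t)F_{t-1}}{\alpha_t^2}+c_td_{t-1}-\Bigl(c_t+\frac\mu{\alpha_t}\Bigr)d_t+\frac{\sigma^2}{n\alpha_t^2(L_t/a-L)} .
\]
Sum over $t=0,\dots,T$, using $F_t\ge0$, $d_T\ge0$ and the conditions on $\alpha_t$. \qed
\end{proof}

It remains to insert the two schedules of~\cite{BS}, starting with the convex one.

\begin{theorem}\label{th:1}
Let $\mu=0$ and $\E\norm{z_t-x^*}^2\le D^2$ for $t\ge-1$. Take $a=n$, $\alpha_t=2/(t+2)$ and $L_t=b(t+1)^{3/2}+nL$, with any $b>0$. Then, for $T\ge1$,
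\[
\E f(y_T)-f(x^*)\le\frac{2n^2D^2L}{T^2}+\Bigl(2nD^2b+\frac{4\sigma^2}{3b}\Bigr)\frac1{\sqrt T}.
\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:S} applies because $t(t+2)\le(t+1)^2$. As $c_t$ increases, the first two terms on the right of~\eqref{eq:S} total at most $c_TD^2=(n^2L+nb(T+1)^{3/2})D^2$. As $1/\alpha_t\le t+1$, the third is at most
\[
\frac{\sigma^2}b\sum_{t=0}^T\sqrt{t+1}\le\frac{2\sigma^2}{3b}(T+2)^{3/2}.
\]
Multiply by $\alpha_T^2/2=2/(T+2)^2$. \qed
\end{proof}

In the strongly convex case only the initial distance has to be bounded.

\begin{theorem}\label{th:2}
Let $\mu>0$ and $\norm{z_{-1}-x^*}\le D$. Take any $a>0$, $\alpha_0=\lambda_0=1$, $L_0=aL+a\mu/n^2$ and, for $t\ge1$,
\[
\alpha_t=\sqrt{\lambda_{t-1}+\frac{\lambda_{t-1}^2}4}-\frac{\lambda_{t-1}}2,\quad\ \lambda_t=(1-\alpha_t)\lambda_{t-1},\quad\ L_t=aL+\frac{a\mu}{n^2\lambda_{t-1}} .
\]
Then, for $T\ge0$,
\[
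\E f(y_T)-f(x^*)\le\frac{2(n^2L+\mu)D^2}{(T+2)^2}+\frac{2n\sigma^2}{(T+2)\mu}\Bigl(1+\frac{2\ln(T+1)}{T+2}\Bigr).
\]
\end{theorem}
\begin{proof}
For $t\ge1$, $\alpha_t$ is the root in $(0,1)$ of $\alpha^2=(1-\alpha)\lambda_{t-1}$. Hence $\lambda_t=\alpha_t^2$ and
\begin{equation}\label{eq:alpha}
\frac1{\alpha_{t-1}^2}=\frac1{\alpha_t^2}-\frac1{\alpha_t}\le\Bigl(\frac1{\alpha_t}-\frac12\Bigr)^2 .
\end{equation}
So Proposition~\ref{prop:S} applies, and $\alpha_t\le2/(t+2)$ by induction. We have $c_0=c_1=n^2L+\mu$ and $c_{t+1}=n^2L+\mu/\alpha_t^2$. By~\eqref{eq:alpha}, $c_{t+1}-c_t=\mu/\alpha_t$ for $t\ge1$, so the first sum in~\eqref{eq:S} is nonpositive.

The last term of~\eqref{eq:S} equals $n\sigma^2S_T/\mu$, where $S_T=1+\sum_{t=1}^T(1-\alpha_t)^{-1}$. Now $(1-\alpha_1)^{-1}=(3+\sqrt5)/2<2.7$ and $(1-\alpha_t)^{-1}\le1+2/t$. For $T\ge1$, convexity of $1/\tau$ and $2\ln\frac32>0.7$ give
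\[
S_T\le T+2.7+2\int_{3/2}^{T+1/2}\frac{d\tau}\tau\le T+2+2\ln(T+1),
\]
and the final bound also holds for $S_0=1$. Multiply~\eqref{eq:S} by $\alpha_T^2/2\le2/(T+2)^2$. \qed
\end{proof}

\section{Online Accelerated Randomized Coordinate Descent}\label{sec:O}
Both online theorems of~\cite{BS} use $b(n)=1$ and a constant $\alpha_t=\alpha\in(0,1)$, which gives Algorithm~\ref{alg:O}. The pseudocode in~\cite{BS} prints the gradient as $\nabla f_t(y_t)$, which is not available when $y_t$ is chosen. The analysis there uses $\nabla f_{t-1}(x_t)$, and so do we. The first iteration then involves an unspecified $f_0$. We cover every choice of it by allowing arbitrary $y_1,z_1$, conditioning on them if they are random.

\begin{algorithm}
\caption{OARCD~\cite{BS}}\label{alg:O}
\begin{algorithmic}
\State Start from $y_1,z_1$ and play $y_1$
\For{$t=2,3,\dots$}
\State $x_t=(1-\alpha)y_{t-1}+\alpha z_{t-1}$
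\State Play $y_t=x_t-(a/L_t)\,Q_t\nabla f_{t-1}(x_t)$
\State $z_t=z_{t-1}-\bigl[nL_t(x_t-y_t)+a\mu(z_{t-1}-x_t)\bigr]/(nL_t/\alpha+a\mu)$
\EndFor
\end{algorithmic}
\end{algorithm}

Iteration $t$ is~\eqref{eq:step} with $f=f_{t-1}$, $g=\nabla f(x)$, $h=a/L_t$ and
\[
\gamma=\gamma_t:=\frac{nL_t}{a\alpha},\qquad\text{so that}\qquad\alpha\gamma h=n .
\]
Let $e=y-z$ be the gap. Then $y-x=\alpha e$ and $x-z=(1-\alpha)e$. Subtracting the two updates in~\eqref{eq:step} gives $(\gamma+\mu)e^+=\gamma(x-z)+nQg-(\gamma+\mu)hQg$, that is,
\begin{equation}\label{eq:gap}
\alpha(\gamma+\mu)\,e^+=\alpha(1-\alpha)\gamma\,e-(1-\alpha)\,nQg+\alpha\mu\,(-hQg).
\end{equation}
This is again a recursion of the kind in Lemma~\ref{lem:avg}. From now on the assumptions of Section~\ref{sec:online} are in force.

\begin{lemma}\label{lem:O}
In every iteration of OARCD,
\begin{align*}
f(y)-f(x^*)\le{}&\frac\gamma2\norm{z-x^*}^2-\frac{\gamma+\mu}2\E\norm{z^+-x^*}^2+\Bigl(1+\frac\mu\gamma\Bigr)\frac{hR^2}2\\
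&+\frac\alpha2\Bigl(2R\norm e+(1-\alpha)\gamma\norm e^2-(\gamma+\mu)\E\norm{e^+}^2\Bigr).
\end{align*}
\end{lemma}
\begin{proof}
Convexity gives $f(y)-f(x)\le\ip{\nabla f(y)}{y-x}\le\alpha R\norm e$, so
\[
f(y)-f(x^*)\le\bigl(\varphi(z)-f(x^*)\bigr)+(1-\alpha)\ip ge+\alpha R\norm e .
\]
Corollary~\ref{cor:z} bounds the first term, with gradient term $n\norm g^2/(2\gamma)\le\alpha hR^2/2$. For the second, apply Lemma~\ref{lem:avg} to~\eqref{eq:gap}, with $w=e$, $s=(1-\alpha)nQg$ and $v=-hQg$. By~\eqref{eq:Q} and $\alpha\gamma h=n$,
\[
(1-\alpha)\ip ge\le\frac{\alpha(1-\alpha)\gamma}2\norm e^2-\frac{\alpha(\gamma+\mu)}2\E\norm{e^+}^2+\Bigl(\frac\mu\gamma+1-\alpha\Bigr)\frac{hR^2}2 .
\]
Add the two bounds. \qed
\end{proof}

Put $e_t=y_t-z_t$, $d_t=\E\norm{z_t-x^*}^2$ and, as in~\cite{BS},
\[
G=\bigl((1-\alpha^2)L_2-\alpha(1-\alpha)L\bigr)\norm{e_1}^2 .
\]

\begin{proposition}\label{prop:O}
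Suppose that $L_t>L$ and $\gamma_{t+1}-\gamma_t-\mu\le nL/a$ for $t\ge2$. Then
\begin{align}
2\,\Reg(T)\le{}&\gamma_2d_1+\sum_{t=2}^T(\gamma_{t+1}-\gamma_t-\mu)d_t+\frac{nG}a\nonumber\\
&+aR^2\sum_{t=2}^{T+1}\Bigl(1+\frac\mu{\gamma_t}+\frac\alpha{n(1-\alpha)}\Bigr)\frac1{L_t-L}.\label{eq:O}
\end{align}
\end{proposition}
\begin{proof}
Let $k_t=n(L_t-L)/a=\alpha\gamma_t-nL/a$, which is positive. In Lemma~\ref{lem:O} for iteration $t$, use
\[
2R\norm{e_{t-1}}\le\frac{R^2}{(1-\alpha)k_t}+(1-\alpha)k_t\norm{e_{t-1}}^2\qquad\text{and}\qquad h\le\frac a{L_t-L}.
\]
Double, take expectations and sum over $t=2,\dots,T+1$. Discard the nonpositive terms in $z_{T+1}$ and $e_{T+1}$. The terms in $d_t$ and $R^2$ are then those of~\eqref{eq:O}. The term in $e_1$ is $\alpha(1-\alpha)(\gamma_2+k_2)\norm{e_1}^2=nG/a$. For $2\le t\le T$, the coefficient of $\alpha\,\E\norm{e_t}^2$ is
\[
(1-\alpha)(\gamma_{t+1}+k_{t+1})-\gamma_t-\mu=\Bigl(\gamma_{t+1}-\gamma_t-\mu-\frac{nL}a\Bigr)-\alpha k_{t+1}\le0,
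\]
so these terms can be discarded too. \qed
\end{proof}

Again it remains to insert the schedules of~\cite{BS}.

\begin{theorem}\label{th:3}
Let $\mu=0$ and $\E\norm{z_t-x^*}^2\le D^2$ for $t\ge1$. Take $a=\sqrt n$ and $L_t=\alpha L\sqrt{t-1}+L$. Then
\[
\Reg(T)\le\Bigl(\frac{R^2}{\alpha L}+\frac{LD^2}2\Bigr)\sqrt{nT}+\frac{R^2}{(1-\alpha)L}\sqrt{\frac Tn}+\Bigl(\frac{LD^2}{2\alpha}+\frac G2\Bigr)\sqrt n .
\]
\end{theorem}
\begin{proof}
The increments of $\gamma_t=\sqrt n\,L(\sqrt{t-1}+1/\alpha)$ lie between $0$ and $\sqrt n\,L=nL/a$. So~\eqref{eq:O} holds, and its terms in $d_t$ total at most $\gamma_{T+1}D^2$. For the last sum use $\sum_{t=2}^{T+1}(L_t-L)^{-1}\le2\sqrt T/(\alpha L)$. \qed
\end{proof}

\begin{theorem}\label{th:4}
Let $\mu>0$ and $\norm{z_1-x^*}\le D$. Take $a=n$ and $L_t=\alpha\mu t+L$. Then
\[
\Reg(T)\le\Bigl(\frac1{2(1-\alpha)}+\frac{3n}{4\alpha}\Bigr)\frac{R^2\ln(T+1)}\mu+\frac{D^2}{2\alpha}(2\alpha\mu+L)+\frac G2 .
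\]
\end{theorem}
\begin{proof}
Now $\gamma_t=\mu t+L/\alpha$, so~\eqref{eq:O} holds and its first sum vanishes. For the last sum use $\mu/\gamma_t\le1/2$ and $\sum_{t=2}^{T+1}(L_t-L)^{-1}\le\ln(T+1)/(\alpha\mu)$. \qed
\end{proof}

\begin{remark}
\begin{enumerate}
\item The bounds in Theorems~3 and~4 of~\cite{BS} are, respectively,
\begin{gather*}
\Bigl(\frac{2R^2}{\alpha L}+\frac{LD^2}2\Bigr)\sqrt{nT}+\frac{R^2}{(1-\alpha)\alpha L}\sqrt{\frac Tn}+\Bigl(\frac{(\alpha+1)LD^2}{2\alpha}+\frac G2\Bigr)\sqrt n,\\
\Bigl(\frac1{2(1-\alpha)\alpha}+\frac n\alpha\Bigr)\frac{R^2\ln(T+1)}\mu+\frac{D^2}{2\alpha}(2\alpha\mu+L)+\frac G2 .
\end{gather*}
Since $0<\alpha<1$, ours are no larger, term by term.
\item For $\mu>0$ it matters that the gradient bound is imposed only along the iterates, since a strongly convex function on $\R^n$ has unbounded gradient.
\item This section and Corollary~\ref{cor:z} use gradients only as subgradients. Theorems~\ref{th:3} and~\ref{th:4} therefore also hold for nondifferentiable losses, such as the hinge loss and its $\ell_2$-regularized version, respectively.
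\end{enumerate}
\end{remark}

\section{Conclusion}
The four guarantees of Bhandari and Singh follow from one inequality for an averaged gradient step. Applied to $z_t$ and combined with the descent inequality, it gives the convergence rates of SARCD. Applied to $z_t$ and to $y_t-z_t$, it gives the regret bounds of OARCD, with smaller constants and without smoothness. As in~\cite{BS}, the two results for $\mu=0$ assume a bound on the distance from $z_t$ to $x^*$ along the whole trajectory.

\end{document}
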